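# The price of treating conditional mean embeddings as regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional mean embeddings are usually estimated by minimising a regularised square loss. Minimax theory supports this practice when the output space is finite dimensional, or when the operator-valued kernel is a product. We show that in general the loss itself limits the rate. For the Gaussian output kernel we construct a trace-class operator-valued kernel, with eigenvalues $O(j^{-2})$, on whose unit ball three rates separate. No minimiser of the regularised square loss beats $n^{-2/3}$, whatever its hypothesis space, penalty and tuning. The associated regression problem has minimax rate $n^{-3/4}$. The embeddings themselves can be learned at rate $\log(n)/n$. We also prove that the first gap is the largest possible. For every bounded operator-valued kernel, if some regression method has the distribution-free rate $n^{-\beta}$, then ridge regression has rate $n^{-1/(3-2\beta)}$. For each $\beta\in(1/2,1)$ there is a kernel for which no regulariser improves this exponent.

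## 1. Introduction/Motivation

A conditional mean embedding represents a conditional distribution as a function with values in a reproducing kernel Hilbert space (RKHS) (Song et al., 2009). Grünewälder et al. (2012) identified its standard estimator as a vector-valued ridge regressor. This gave the embedding a loss function, and with it a recipe for new estimators: choose a hypothesis space and a penalty, minimise the loss, and tune by cross-validation.

The same identification gave convergence rates. Using the theory of Caponnetto and De Vito (2007), Grünewälder et al. obtained the rate $n^{-2/3}$, up to a logarithm, for eigenvalues of order $j^{-2}$, together with a matching lower rate. They assumed a finite dimensional output RKHS and expected that this assumption could be weakened. They also proposed using operator-valued kernels that encode knowledge of the data generating process. Later work removed the dimension assumption for product kernels (Li et al., 2022, 2024).

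We ask how much the recipe can lose for general kernels. It makes two reductions: conditional distributions are replaced by bounded regression problems, and these are solved by least squares. We give one example in which each reduction costs a power of $n$. The cost of the second cannot be recovered by changing the regulariser, even if it is nonconvex and is selected after seeing the labels from exponentially many candidates. We then determine the largest possible cost of the second reduction, and find that the example attains it.

## 2. Background

### 2.1 Conditional mean embeddings

Let $\mathcal X$ and $\mathcal Y$ be Polish spaces. Let $L$ be a measurable kernel on $\mathcal Y$ with $L(y,y)\le1$ and separable RKHS $\mathcal H_L$. Writing $V=L(Y,\cdot)$, the conditional mean embedding is $\mu(x)=\mathbb E[V\mid X=x]$. The surrogate risk of Grünewälder et al. and its empirical version are

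$$\mathcal E_s[g]=\mathbb E\|V-g(X)\|^2,\qquad \widehat{\mathcal E}_n[g]=\sum_{i=1}^n\|v_i-g(x_i)\|^2 .$$

As in their convergence theorems, we measure error by the excess risk

$$\Delta[g]=\mathcal E_s[g]-\mathcal E_s[\mu]=\mathbb E_X\|g(X)-\mu(X)\|^2 .$$

Our example uses the following conditions on $L$. The second is needed for one upper bound only.

- **(U)** $\mathcal Y$ is infinite, and $\nu\mapsto\int L(y,\cdot)\,d\nu(y)$ is injective on finite signed measures.
- **(S)** There are points $y_1,y_2,\dots$ and $c>0$ such that $\|\sum_j\alpha_jL(y_j,\cdot)\|^2\ge c\sum_j\alpha_j^2$ for every finitely supported $\alpha$.

### 2.2 Vector-valued regression

Let $\Gamma$ be an operator-valued kernel whose RKHS $\mathcal H_\Gamma$ is separable and consists of measurable functions $\mathcal X\to\mathcal H_L$ (Micchelli and Pontil, 2005). Write $B_xg=g(x)$, so that $\Gamma(x,x)=B_xB_x^*$. The *eigenvalues* of $\Gamma$ under a marginal $P_X$ are those of $\mathbb E[B_X^*B_X]$. The ridge estimator $\hat\mu_\lambda$ minimises $\widehat{\mathcal E}_n[g]+\lambda\|g\|_\Gamma^2$.

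We distinguish two classes of distributions. Both allow every marginal $P_X$.

- The *regression class* $\mathscr R$ contains the laws of $(X,V)$ on $\mathcal X\times\mathcal H_L$ with $\|V\|\le1$ and $\mathbb E[V\mid X]=\mu(X)$ for some $\|\mu\|_\Gamma\le1$.
- The *embedding class* $\mathscr C$ contains the laws of $(X,Y)$ for which the law of $(X,L(Y,\cdot))$ belongs to $\mathscr R$.

For either class $\mathscr P$, let $M_n(\mathscr P)=\inf_{\hat\mu}\sup_{P\in\mathscr P}\mathbb E\,\Delta[\hat\mu]$. The infimum is over all estimators based on $n$ independent observations.

## 3. Estimating embeddings by least squares

### 3.1 Least-squares rules

We first formalise the recipe, allowing it as much freedom as we can.

**Definition.** A *regulariser* is a set $\mathcal G$ of functions $\mathcal X\to\mathcal H_L$ together with a map $\Omega:\mathcal G\to\mathbb R$. A *least-squares rule with $T$ regularisers* fixes a list of $T$ regularisers after seeing $x_1,\dots,x_n$. It then sees the labels, chooses a member of the list and some $\lambda\ge0$, and returns a minimiser of $\widehat{\mathcal E}_n[g]+\lambda\Omega(g)$ over $\mathcal G$.

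The choices made after seeing the labels are unrestricted, and may even use the true distribution. The set $\mathcal G$ need not be convex or lie in an RKHS. The only property we use is that the output $\hat\mu$ lies in $\mathcal G$ and satisfies

$$g\in\mathcal G,\quad\Omega(g)\le\Omega(\hat\mu)\quad\Longrightarrow\quad\widehat{\mathcal E}_n[\hat\mu]\le\widehat{\mathcal E}_n[g].\tag{1}$$

Minimisation under a constraint on $\Omega$ is therefore covered too.

The definition includes ridge regression with cross-validation over any $T$ operator-valued kernels and all $\lambda$. It also includes every method whose fitted values are $Sv$, where $v=(v_i)_{i\le n}$ and $0\preceq S\preceq I$ depends only on the inputs. To see this, give the output for a label vector $w$ the penalty $\langle w,(S-S^2)w\rangle$, which depends only on $Sw$. The objective becomes $\|v\|^2-2\langle v,Sw\rangle+\langle w,Sw\rangle$, and is minimised at $w=v$. In particular, each level of spectral cut-off and each stopping time of gradient descent with small steps counts as one regulariser.

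### 3.2 A kernel with common and rare outcomes

Assume (U) and fix $b>1$. Choose distinct labels $y_j^+,y_j^-$ for $j\ge0$, taking them from the sequence in (S) if that condition holds. Write

$$L(y_j^\pm,\cdot)=d_j\pm e_j .$$

Then $\|d_j\|,\|e_j\|\le1$ and $e_0\ne0$. Let $\delta\in(0,1)$ be the constant specified in App. B, which depends only on $b$ and $\|e_0\|$.

The input space consists of blocks of size $N=1,2,4,\dots$:

$$\mathcal X=\{(N,u):N\text{ a power of two},\ 1\le u\le N\}.$$

For $s\in\mathbb R$ and $\theta=(\theta_{N,u})$, define a signed measure at the input $(N,u)$ by

$$\nu(y_0^\pm)=\frac{s\pm\theta_{N,u}}4,\qquad \nu(y_j^\pm)=\frac{s\pm\delta\sqrt N\,\theta_{N,j}}{4N}\quad(1\le j\le N).\tag{2}$$

Its embedding is

$$\mu_{s,\theta}(N,u)=s\,g_N+\tfrac12\theta_{N,u}e_0+r_N(\theta),\tag{3}$$

where

$$g_N=\frac{d_0}2+\frac1{2N}\sum_{j=1}^Nd_j,\qquad r_N(\theta)=\frac{\delta}{2\sqrt N}\sum_{j=1}^N\theta_{N,j}e_j .$$

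By (U), the function $\mu_{s,\theta}$ determines $(s,\theta)$. We take the space of such functions with finite norm

$$\|\mu_{s,\theta}\|^2_{\Gamma}=\frac12\Big(s^2+\sum_{N,u}N^{b-1}\theta_{N,u}^2\Big).$$

**Proposition 3.1** (Proof in App. A). *This space is an RKHS. Its kernel $\Gamma_b$ satisfies $\operatorname{Tr}\Gamma_b(x,x)\le4$. Under every marginal, its $j$th eigenvalue is at most $C_bj^{-b}$.*

When (2) is a probability measure, half of the labels are tosses of a *common coin*, whose bias $\theta_{N,u}$ belongs to the current input. The other half are tosses of $N$ *rare coins*, whose biases are $\delta\sqrt N\,\theta_{N,j}$. In large blocks the rare coins carry most of the information, but the square loss gives them little weight.

## 4. Three convergence rates

### 4.1 Convergence theorems

In the first two theorems $\Gamma=\Gamma_b$, the constants $c,C>0$ depend only on $b$, $L$ and the chosen labels, and $n$ is sufficiently large.

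**Theorem 4.1** (Proof in App. B and D.4). *Assume (U). For every least-squares rule $\hat\mu$ with at most $\exp(cn^{1/(b+1)})$ regularisers, there is $P\in\mathscr C$ such that*

$$P^n\Big[\Delta[\hat\mu]>c\,n^{-b/(b+1)}\Big]\ge\frac12 .$$

*Ridge regression with a suitable $\lambda$ has expected excess risk at most $Cn^{-b/(b+1)}$ throughout $\mathscr R$.*

The lower bound rests on the inputs at which the common coin happens to point the wrong way. Changing the signs of $\theta$ at these inputs produces exponentially many data sets. In a typical pair, each data set is fitted better by the other's regression function than by its own. By (1), a single regulariser cannot be accurate on both.

**Theorem 4.2** (Proof in App. C and D.4). *Assume (U).*

1. *$M_n(\mathscr C)\le C\log(n)/n$, and this bound is attained by an estimator with values in $\mathcal H_\Gamma$.*
2. *$M_n(\mathscr R)\ge c\,n^{-(2b-1)/(2b)}$. If (S) also holds, then $M_n(\mathscr R)\le C\,n^{-(2b-1)/(2b)}$.*

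| | General $b>1$ | $b=2$ |
|---|---|---|
| Best least-squares rule, on $\mathscr C$ or $\mathscr R$ | $n^{-b/(b+1)}$ | $n^{-2/3}$ |
| Minimax rate on $\mathscr R$ | $n^{-(2b-1)/(2b)}$ | $n^{-3/4}$ |
| Minimax rate on $\mathscr C$ | $O(\log(n)/n)$ | $O(\log(n)/n)$ |

*Table 1. Rates for $\Gamma_b$ under (U) and (S).*

The next theorem shows that no other kernel can separate the first two rows further. It needs no assumption on traces, eigenvalues or the output dimension.

**Theorem 4.3** (Proof in App. D). *Let $\|\Gamma(x,x)\|\le\kappa^2$ for all $x$, where $\kappa\ge1$. For every integer $k$ with $1\le k\le(n+1)/(2\kappa^2)$, ridge regression with $\lambda=(n+1)/k$ satisfies*

$$\sup_{P\in\mathscr R}\mathbb E\,\Delta[\hat\mu_\lambda]\le\frac1k+\frac4{n+1}\Big(1+256\pi^2\kappa^2\,k\,M_k(\mathscr R)\Big)^2 .$$

One can read $kM_k(\mathscr R)$ as the number of parameters that an optimal method pays for at sample size $k$. Ridge regression pays for at most a constant times its square.

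**Corollary 4.4.** *Let $\beta\in(1/2,1)$. If $\Gamma$ is bounded and $M_n(\mathscr R)=O(n^{-\beta})$, then ridge regression attains the rate $n^{-1/(3-2\beta)}$ on $\mathscr R$. Under (U) and (S), there is a trace-class kernel with $M_n(\mathscr R)\asymp n^{-\beta}$ for which no least-squares rule as in Theorem 4.1 attains a better rate than $n^{-1/(3-2\beta)}$.*

*Proof.* Apply Theorem 4.3 with $k=\lfloor n^{1/(3-2\beta)}/(2\kappa^2)\rfloor$. For the second claim, apply Theorems 4.1 and 4.2 with $b=1/(2-2\beta)$. ∎

**State of the art.** Caponnetto and De Vito (2007) prove upper rates for trace-class kernels in any output dimension, but their lower rate requires finite dimension. Li et al. (2022, 2024) prove matching rates in infinite dimension for product kernels $K(x,x')A$, where $K$ is scalar and $A$ is a fixed positive operator. Ridge regression is also known to saturate on very smooth targets, which other spectral filters avoid (Meunier et al., 2024). For Sobolev-type operator classes, optimal rates are obtained by regularising different output directions differently (Jin et al., 2023).

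Lower bounds for whole families of penalties are known in scalar linear regression. They cover coordinate-separable penalties (Zhang et al., 2017) and convex penalties (Bellec, 2018; Celentano and Montanari, 2022), and Bellec also treats data-driven tuning. In multiclass classification, the failure of structural risk minimisation is tied to the need for improper learners (Asilis et al., 2024).

**Comparison.** The improvements in kernel regression just mentioned come from changing the regularisation. Theorem 4.1 gives a problem where no such change helps. Its target class is an ellipsoid, and it places no structural restriction on the penalty or the hypothesis space.

It is classical that unweighted least squares can be inefficient under anisotropic noise. Corollary 4.4 determines the worst effect on distribution-free rates. A ridge rate of $n^{-2/3}$ can be improved to $n^{-3/4}$ and no further. The largest possible gain in the exponent is $\max_\beta\{\beta-1/(3-2\beta)\}=3/2-\sqrt2$.

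For embeddings the gain can be much larger. Ridge regression attains $n^{-1/2}$ for every bounded kernel (App. D.1). As $b\downarrow1$, the first and last rows of Table 1 therefore span almost the whole range from its worst rate to the parametric rate. The last two rows differ because a conditional distribution in $\mathscr C$ must spread its noise evenly over the rare coins, whereas a bounded regression problem may concentrate it on a few coordinates.

### 4.2 Assumptions

**Output kernel.** Gaussian, Laplace and Matérn kernels satisfy (U) on every infinite closed subset of $\mathbb R^d$ (Sriperumbudur et al., 2011). On all of $\mathbb R^d$ they also satisfy (S): normalise to $L(y,y)=1$, and choose points so far apart that the off-diagonal entries in each row of the Gram matrix sum to at most $1/2$. Both conditions hold for the kernel $\mathbf 1[y=y']$ on $\mathbb N$, for which $\mathcal E_s$ is the Brier score.

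**Distributions.** Our classes are well specified and correspond to the source condition $c=1$ in the families $\mathscr P(b,c)$. Like Grünewälder et al., we describe capacity by an upper bound on the eigenvalues. Caponnetto and De Vito also impose a lower bound, which our hard marginals do not satisfy, since they are finitely supported. These marginals depend on $n$. Theorem 4.3 likewise concerns the worst case over marginals.

**The kernel $\Gamma_b$.** The example is not a product kernel, so it does not conflict with the results of Li et al. We have not optimised its constants, and $\delta$ is extremely small.

## 5. Outlook

Once an operator-valued kernel couples the output coordinates, the loss can matter more than any choice of regulariser. We have determined how much it can matter for regression, and shown that it can matter more for embeddings.

Theorem 4.1 does not cover weighted losses, averages of several fitted models, or hypothesis spaces built from the labels. It would be useful to know which of these suffice for optimal rates. We also leave open the corresponding question for the risk $\sup_{\|h\|\le1}\mathbb E_X\langle h,\hat\mu(X)-\mu(X)\rangle^2$ from which Grünewälder et al. start. Our upper bounds transfer to this risk, but our proof of the lower bound does not.

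# SUPPLEMENTARY

## A. Properties of the kernel

*Proof of Proposition 3.1.* An orthonormal basis is obtained by setting one parameter to $s=\sqrt2$ or $\theta_{N,j}=\sqrt2N^{(1-b)/2}$, and all others to zero. At the input $(N,u)$, the first basis function has squared norm at most $2$. The squared norms of the others sum to

$$\frac{N^{1-b}}2\sum_{j=1}^N\Big\|\mathbf 1[j=u]e_0+\frac{\delta}{\sqrt N}e_j\Big\|^2\le2N^{1-b}.$$

Hence evaluation is Hilbert–Schmidt and $\operatorname{Tr}\Gamma_b(x,x)\le4$.

Fix a marginal with eigenvalues $a_1\ge a_2\ge\cdots$, and a power of two $N$. The subspace on which $s$ and all blocks smaller than $N$ vanish has codimension $N$. By the display, the compression of $\mathbb E[B_X^*B_X]$ to this subspace has trace at most $2N^{1-b}$. Thus $\sum_{j>N}a_j\le2N^{1-b}$, and so $a_{2N}\le2N^{-b}$. Monotonicity and $a_1\le4$ give the claim. ∎

## B. The lower bound for least-squares rules

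Let $\Phi$ be the standard normal distribution function, and set

$$z=4+\frac{1000}{\|e_0\|^2},\qquad p=\Phi(-z),\qquad\delta=2^{-(b+1)/2}\,\frac p{16}.$$

We consider a rule with $T\le\exp(pn^{1/(b+1)}/32)$ regularisers. If the rule is randomised, condition on its random seed.

### B.1 The hard distributions

Let $N$ be the least power of two with $N^{b+1}\ge n$. Put $\gamma=N^{-b/2}$ and $\bar n=n/N$. Then

$$2^{-(b+1)/2}<\gamma\sqrt{\bar n}\le1.\tag{4}$$

For $\sigma\in\{-1,1\}^N$, let $P_\sigma$ have the uniform marginal on block $N$, whose inputs we denote by $u$. Its conditional law is (2), with $s=1$, $\theta_{N,u}=\gamma\sigma_u$ and all other parameters zero. This is a probability measure because $\sqrt N\gamma\le1$. Its embedding has norm one, so $P_\sigma\in\mathscr C$. On block $N$ the embedding is

$$\mu_\sigma=f_\sigma+r_\sigma,\qquad f_\sigma(u)=g_N+\frac\gamma2\sigma_ue_0,\qquad r_\sigma=\frac{\delta\gamma}{2\sqrt N}\sum_{j=1}^N\sigma_je_j .$$

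We draw $\sigma$ uniformly. By (4),

$$\mathbb E\|r_\sigma\|^2\le\frac{\delta^2}{4\bar n}.\tag{5}$$

We generate the samples for all $\sigma$ from the same independent triples $\omega=(u_i,J_i,\varepsilon_i)_{i\le n}$, drawn independently of $\sigma$.

- The input $u_i$ is uniform.
- Independently, $J_i=0$ with probability $1/2$, and otherwise $J_i$ is uniform on $\{1,\dots,N\}$.
- Given these, the sign $\varepsilon_i$ has mean $\gamma$ if $J_i=0$, and mean $\delta\sqrt N\gamma$ otherwise.

The label has index $J_i$. Its sign is $\varepsilon_i\sigma_{u_i}$ if $J_i=0$, and $\varepsilon_i\sigma_{J_i}$ otherwise. For each $\sigma$, this sample has law $P_\sigma^n$.

### B.2 Misleading inputs

Let $n_u$ count the observations at $u$, and let $k_u$ count those among them with $J_i=0$. Define

$$A_u=\sum_{i:\,u_i=u,\ J_i=0}\varepsilon_i,\qquad W=\{u:A_u\le\gamma k_u-z\sqrt{k_u}\}.$$

The set $W$ depends only on $\omega$.

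Call the counts *regular* if $\bar n/4\le k_u\le n_u\le2\bar n$ for every $u$. Since $\bar n$ grows as a power of $n$, Chernoff's bound shows that the counts are regular with probability tending to one. Given $(u_i,J_i)_i$ with regular counts, the events $\{u\in W\}$ are independent. By the Berry–Esseen theorem their probabilities tend to $p$ uniformly, so they lie in $[3p/4,2p]$ for large $n$. Chebyshev's inequality then shows that the following event has probability tending to one:

**(a)** the counts are regular and $|W|\ge pN/2$.

On (a), inequality (4) gives

$$\|e_0\|^2A_u\le\|e_0\|^2(2-z/2)\sqrt{\bar n}=-500\sqrt{\bar n}\qquad(u\in W).\tag{6}$$

To isolate the effect of the common coin, put $\tilde v_i=d_0$ if $J_i=0$, and $\tilde v_i=v_i$ otherwise. Let $R_u=\sum_{i:u_i=u}\langle\tilde v_i-g_N,e_0\rangle$. Then

$$\sigma_u\sum_{i:u_i=u}\langle v_i-g_N,e_0\rangle=\|e_0\|^2A_u+\sigma_uR_u.\tag{7}$$

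We have $\|\tilde v_i-g_N\|\le2$ and $\mathbb E[\tilde v_i-g_N\mid u_i,\sigma]=r_\sigma$. By (5),

$$\mathbb ER_u^2\le4\bar n+\bar n^2\,\mathbb E\|r_\sigma\|^2\le5\bar n.$$

The variable $R_u$ does not involve the signs $\varepsilon_i$ with $J_i=0$. Conditioning on everything except those signs therefore gives

$$\mathbb E\Big[\mathbf 1[\text{regular counts}]\sum_{u\in W}|R_u|\Big]\le6pN\sqrt{\bar n}.\tag{8}$$

Write $\|g\|_n^2=\sum_un_u\|g(u)\|^2$, and let $\bar v_\sigma(u)$ be the average of the $v_i$ observed at $u$. Then $\widehat{\mathcal E}_n[g]$ and $\|\bar v_\sigma-g\|_n^2$ differ by a term that does not depend on $g$. Since $\|v_i\|\le1$, we also have $\mathbb E\|\bar v_\sigma-\mu_\sigma\|_n^2\le N$.

Let $\hat\mu_\sigma$ be the output of the rule, and consider the events

**(b)** $\sum_{u\in W}|R_u|\le60pN\sqrt{\bar n}$;

**(c)** $\|r_\sigma\|^2\le3\delta^2/\bar n$;

**(d)** $\|\bar v_\sigma-\mu_\sigma\|_n^2\le10N$;

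**(e)** $\Delta[\hat\mu_\sigma]\le\delta^2/\bar n$.

By Markov's inequality, (5) and (8), the probability that one of (a)–(d) fails is at most $1/10+1/12+1/10+o(1)$. We show next that (a)–(e) rarely hold together.

### B.3 Comparing two data sets

The comparison below is a quantitative form of the revealed preference argument of Samuelson (1938).

Fix $\omega$ satisfying (a). This fixes $W$ and the list of regularisers. Call $\sigma$ *good* if (b)–(e) hold. For a good $\sigma$ we have $\|\hat\mu_\sigma-\mu_\sigma\|_n^2\le2\delta^2N$ and $\|\mu_\sigma-f_\sigma\|_n^2\le3\delta^2N$. Hence

$$\|\hat\mu_\sigma-f_\sigma\|_n\le4\delta\sqrt N,\qquad\|\bar v_\sigma-f_\sigma\|_n\le5\sqrt N.\tag{9}$$

**Lemma B.1.** *Suppose that $\sigma$ and $\sigma'$ are good, agree outside $W$, and lead the rule to choose the same regulariser. Then they differ in at most $|W|/4$ coordinates.*

*Proof.* By symmetry, assume $\Omega(\hat\mu_{\sigma'})\le\Omega(\hat\mu_\sigma)$. We work with the sample generated by $\sigma$. Property (1) gives

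$$\|\bar v_\sigma-\hat\mu_\sigma\|_n\le\|\bar v_\sigma-\hat\mu_{\sigma'}\|_n.$$

Let $t=\|\bar v_\sigma-f_\sigma\|_n$ and $t'=\|\bar v_\sigma-f_{\sigma'}\|_n$. By (9), applied to both sign vectors, $t\le t'+8\delta\sqrt N$. Consequently

$$t^2-t'^2\le2t\cdot8\delta\sqrt N\le80\delta N.\tag{10}$$

Let $D\subseteq W$ be the set where the signs differ. Expanding the squares and using (7), (6) and (b), we obtain

$$t^2-t'^2=-2\gamma\sum_{u\in D}\big(\|e_0\|^2A_u+\sigma_uR_u\big)\ge2\gamma\sqrt{\bar n}\,\big(500|D|-60pN\big).$$

If $|D|>|W|/4\ge pN/8$, the right side exceeds $5\gamma\sqrt{\bar n}\,pN$. By (4) and the choice of $\delta$, this exceeds $80\delta N$, contradicting (10). ∎

Now condition also on the coordinates of $\sigma$ outside $W$. The remaining coordinates are uniform. By the lemma, the good vectors lie in a union of at most $T$ Hamming balls of radius $|W|/4$. By Hoeffding's inequality, this union has probability at most

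$$Te^{-|W|/8}\le e^{pN/32}e^{-pN/16}=o(1).$$

Hence (e) has probability at most $17/60+o(1)$, which is below $1/2$ for large $n$. For some $\sigma$, therefore, with $P_\sigma^n$-probability at least $1/2$,

$$\Delta[\hat\mu]>\delta^2N/n\ge\delta^2n^{-b/(b+1)}.$$

This proves the lower bound in Theorem 4.1. ∎

## C. Estimators that beat least squares

In this section $C$ may change from line to line. Call a block *small* if $N^{b-1}\le n$. There are $O(\log n)$ small blocks. In every other block, the norm constraint gives

$$\sum_u\theta_{N,u}^2\le2/n,\qquad\|r_N(\theta)\|^2\le2/n.\tag{11}$$

Let $\pi_N$ be the probability of block $N$, and $n_N$ its number of observations. Suppose that a Hilbert-valued statistic of the label has the same conditional mean $a$, and conditional second moment at most $C$, at almost every input of the block. Let $\hat a$ be its average over the block, with $\hat a=0$ if $n_N=0$. Since $n_N$ is binomial,

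$$\pi_N\,\mathbb E\|\hat a-a\|^2\le2C\pi_N\,\mathbb E\frac1{n_N+1}\le\frac{2C}n.\tag{12}$$

### C.1 The embedding class

Let $P\in\mathscr C$. By (U), its conditional law equals (2) at almost every input. In particular $s=1$.

Put $\chi_j(y)=\mathbf 1[y=y_j^+]-\mathbf 1[y=y_j^-]$. Throughout block $N$, the statistic $2\sqrt N\chi_j/\delta$ has mean $\theta_{N,j}$ and second moment $2/\delta^2$. Let $\hat\theta_{N,j}$ be its block average in small blocks, and zero elsewhere. The estimator is $\mu_{1,\hat\theta}\in\mathcal H_\Gamma$.

In a small block, $r_N(\hat\theta)$ is the block average of $\sum_{j=1}^N\chi_je_j$. This statistic has mean $r_N(\theta)$ and norm at most one. Applying (12) to it and to each $\hat\theta_{N,u}$, we see from (3) that each small block contributes at most $C/n$ to the expected excess risk. By (11), the other blocks together contribute at most $C/n$. This proves Theorem 4.2(1). ∎

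### C.2 The regression class

Assume (S). The map that sends a finite combination of the features $L(y_j^\pm,\cdot)$ to its coefficients extends to a bounded operator $\mathcal H_L\to\ell^2$. Write $\alpha_j^\pm(v)$ for its coordinates, and define

$$\psi=2(\alpha_0^++\alpha_0^-),\qquad\phi_0=2(\alpha_0^+-\alpha_0^-),\qquad\phi_j=\tfrac2\delta(\alpha_j^+-\alpha_j^-)\quad(j\ge1).$$

On the unit ball, $\psi^2+\sum_{j\ge0}\phi_j^2\le C$. For $P\in\mathscr R$, given $X=(N,u)$, the means of $\psi(V)$, $\phi_0(V)$ and $\phi_j(V)$ for $1\le j\le N$ are $s$, $\theta_{N,u}$ and $\theta_{N,j}/\sqrt N$, respectively.

We estimate the three terms of (3) separately. For $s$, use the sample mean of $\psi$. For $r_N(\theta)$, use the block average of $v-\psi(v)g_N-\frac12\phi_0(v)e_0$ in small blocks, and zero elsewhere. By (11) and (12), these two terms contribute $O(\log(n)/n)$.

For the middle term, set $m=n+1$, $q=m^{1/(2b)}$ and $\lambda_N=qN^{b-1}\ge1$. With $n_{N,u}$ the number of observations at $(N,u)$, let

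$$\hat\theta_{N,u}=\frac{\sum_{i:\,x_i=(N,u)}\phi_0(v_i)+\sum_{i:\,x_i\in\text{block }N}\phi_u(v_i)}{(n_{N,u}+1)+(n_N+1)/\sqrt N+\lambda_N}.$$

Counting the test point in the denominator is in the spirit of Forster and Warmuth (2002).

Take $m$ observations. By exchangeability, $m\,\mathbb E(\hat\theta_X-\theta_X)^2$ is the expected sum of their $m$ leave-one-out squared errors. Condition on the $m$ inputs, with counts $m_{N,u}$ and $m_N$. When an observation at $(N,u)$ is left out, the denominator is

$$D_{N,u}=m_{N,u}+m_N/\sqrt N+\lambda_N.$$

The numerator has mean $(D_{N,u}-\lambda_N-1-N^{-1/2})\theta_{N,u}$. Its variance is at most

$$w_{N,u}=Cm_{N,u}+2\sum_{i\le m:\,x_i\in\text{block }N}\mathbb E[\phi_u(v_i)^2\mid x_i],$$

and $\sum_uw_{N,u}\le Cm_N$. The expected errors in block $N$ thus sum to at most

$$\sum_u\frac{m_{N,u}}{D_{N,u}^2}\big(9\lambda_N^2\theta_{N,u}^2+w_{N,u}\big)\le9\lambda_N\sum_u\theta_{N,u}^2+C\min\Big\{\sqrt N,\frac m{\lambda_N}\Big\}.$$

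Here we used $D_{N,u}\ge\max\{m_{N,u},m_N/\sqrt N,\lambda_N\}$.

Summed over the blocks, the first term is at most $18q$ by the norm constraint. For the second, split the sum at $N=q^2$. Both parts are geometric series, and their total is at most $C(q+mq^{1-2b})=2Cq$. The risk is therefore at most $C(q+\log n)/n$. This proves the upper bound in Theorem 4.2(2). ∎

## D. Ridge regression and the minimax risk

Put $m=n+1$ and $\lambda=m/k\ge2\kappa^2$. For inputs $x_1,\dots,x_m$, let $Bg=(g(x_i))_{i\le m}$ and

$$H=B(B^*B+\lambda)^{-1}B^*.$$

This operator acts on $\mathcal H_L^m$, has blocks $H_{ij}$, and satisfies $0\preceq H\preceq I$. Define

$$\ell_i=\|H_{ii}\|,\qquad\mathcal N=\sum_{i=1}^m\ell_i .$$

Theorem 4.3 follows by combining Lemmas D.1 and D.3.

### D.1 A leave-one-out bound

The first lemma adapts a standard scalar argument (Zhang, 2003; Mourtada and Rosasco, 2022).

**Lemma D.1.** *For every $P\in\mathscr R$, $\ \mathbb E\,\Delta[\hat\mu_\lambda]\le1/k+4\,\mathbb E\mathcal N/m$.*

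*Proof.* Take $m$ observations, and let $z_j$ be the prediction at $x_j$ of the ridge estimator trained without observation $j$. Adding the pair $(x_j,z_j)$ to its training set does not change that estimator. Hence $z_j=H_{jj}z_j+\sum_{i\ne j}H_{ji}v_i$. With $\xi_i=v_i-\mu(x_i)$, this becomes

$$(I-H_{jj})(z_j-\mu(x_j))=\sum_{i\ne j}H_{ji}\xi_i-\big((I-H)B\mu\big)_j .$$

We have $\|H_{jj}\|\le\kappa^2/\lambda\le1/2$, and spectral calculus gives $\|(I-H)B\mu\|^2\le\lambda/4$. Given the inputs, the $\xi_i$ are independent and centred, with $\mathbb E\|\xi_i\|^2\le1$. Using $H^2\preceq H$, we obtain, conditionally on the inputs,

$$\sum_j\mathbb E\|z_j-\mu(x_j)\|^2\le\lambda+4\sum_i\mathbb E\langle\xi_i,(H^2)_{ii}\xi_i\rangle\le\lambda+4\mathcal N.$$

Take expectations, divide by $m$ and use exchangeability. ∎

Since $\mathcal N\le\kappa^2k$, the choice $k\asymp\sqrt n$ gives the rate $n^{-1/2}$ for every bounded kernel.

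### D.2 A lower bound for all estimators

The next lemma is a van Trees argument (Gill and Levit, 1995). We choose the covariances of the prior and the noise together, as in minimax linear estimation with uncertain noise covariance (Juditsky and Nemirovski, 2018). We write $\|\cdot\|_1$ for the nuclear norm.

**Lemma D.2.** *Let $x_1,\dots,x_q$ be inputs, not necessarily distinct, with probability weights $\rho_1,\dots,\rho_q$. Let $F:\mathbb R^q\to\mathcal H_\Gamma$ be linear, with columns $F_1,\dots,F_q$, and suppose that*

$$\|F\|_1\le1,\qquad\sum_l\rho_l\|B_{x_l}F\|_1^2\le\frac1k.$$

*Then, for all unit vectors $h_1,\dots,h_q\in\mathcal H_L$,*

$$M_k(\mathscr R)\ge\frac1{8\pi^2\kappa^2}\Big(\sum_l\sqrt{\rho_l}\,\langle h_l,F_l(x_l)\rangle\Big)^2 .$$

*Proof.* Let $X$ have law $\sum_l\rho_l\delta_{x_l}$. Take singular value decompositions with positive singular values,

$$F=\sum_at_a\,f_a\otimes w_a,\qquad B_xF=\sum_jt_{xj}\,f_{xj}\otimes w_{xj},$$

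and put $t_x=\|B_xF\|_1$. Below, all variables $\zeta$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Extended by zero, this density is continuously differentiable. Its score has mean zero and variance $\pi^2$.

Draw the target and $k$ observations according to

$$\mu=\frac1{2\kappa}\sum_a\sqrt{t_a}\,\zeta_af_a,\qquad V_i=\mu(X_i)+\frac12\sum_j\sqrt{\frac{t_{X_ij}}{t_{X_i}}}\;\zeta_{ij}f_{X_ij}.$$

Then $\|\mu\|_\Gamma\le1/(2\kappa)$ and $\|V_i\|\le1$, so every value of $\mu$ gives a law in $\mathscr R$.

Given the inputs, $(\mu,V_1,\dots,V_k)$ has a compactly supported, continuously differentiable density on $\operatorname{ran}F\times\prod_i\operatorname{ran}(B_{X_i}F)$. Hold the labels fixed and move $\mu$ in the direction $Fw$. Then $\zeta_a$ and $\zeta_{ij}$ change at the rates

$$2\kappa\sqrt{t_a}\,\langle w_a,w\rangle\qquad\text{and}\qquad-2\sqrt{t_{X_i}t_{X_ij}}\,\langle w_{X_ij},w\rangle .$$

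The derivative of the log density is therefore $\langle S,w\rangle$ for a random vector $S\in\mathbb R^q$ with

$$\mathbb E\|S\|^2=4\pi^2\big(\kappa^2\|F\|_1+k\,\mathbb Et_X^2\big)\le8\pi^2\kappa^2.$$

Take any estimator with finite Bayes risk, and let $U_l=\sqrt{\rho_l}\langle h_l,\hat\mu(x_l)-\mu(x_l)\rangle$. Then $\|U\|^2\le\Delta[\hat\mu]$. Integration by parts in $\mu$, along $F_l$, gives

$$\mathbb E[U_lS_l]=\sqrt{\rho_l}\,\langle h_l,F_l(x_l)\rangle.$$

Sum over $l$ and apply the Cauchy–Schwarz inequality. ∎

### D.3 From a hard design for ridge regression to a hard design for all estimators

We sample inputs in proportion to the $\ell_i$, as in ridge leverage score sampling (Alaoui and Mahoney, 2015). The key step is to keep only $\sqrt{\mathcal N}$ of them. At that size the interactions between the sampled inputs are bounded in nuclear norm.

**Lemma D.3.** *For all inputs $x_1,\dots,x_m$, $\ \sqrt{\mathcal N}\le1+256\pi^2\kappa^2\,k\,M_k(\mathscr R)$.*

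*Proof.* We may assume $q=\lfloor\sqrt{\mathcal N}\rfloor\ge1$. For each $i$ with $\ell_i>0$, choose a unit vector $h_i$ with $\langle h_i,H_{ii}h_i\rangle\ge\ell_i/2$, and define

$$f_i=\ell_i^{-1/2}(B^*B+\lambda)^{-1}B_{x_i}^*h_i .$$

Then $f_i(x_i)=\ell_i^{-1/2}H_{ii}h_i$ and $\langle f_i,(B^*B+\lambda)f_i\rangle_\Gamma\le1$. Hence

$$\frac{\sqrt{\ell_i}}2\le\langle h_i,f_i(x_i)\rangle\le\|f_i(x_i)\|\le\sqrt{\ell_i},\qquad\sum_j\|f_i(x_j)\|^2+\lambda\|f_i\|_\Gamma^2\le1.\tag{13}$$

Draw independent indices $I_1,\dots,I_q$ with $\mathbb P[I_l=i]=\ell_i/\mathcal N$. Let $G$ have columns $f_{I_1},\dots,f_{I_q}$, and put

$$Q=\sum_{l=1}^q\frac{\|B_{x_{I_l}}G\|_1^2}{\ell_{I_l}},\qquad Z=\sum_{l=1}^q\frac1{\ell_{I_l}}.$$

For $l'\ne l$, (13) gives $\mathbb E\big[\|f_{I_{l'}}(x_{I_l})\|^2/\ell_{I_l}\big]\le1/\mathcal N$. For $l'=l$, the ratio inside the expectation is at most one. A nuclear norm is at most the sum of the column norms, so Minkowski's inequality yields

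$$\mathbb EQ\le q\big(1+q/\sqrt{\mathcal N}\big)^2\le4q.$$

Also $\mathbb EZ\le qm/\mathcal N\le m/q$. Thus $Q/(4q)+qZ/m$ has expectation at most two, and we can fix indices for which $Q\le8q$ and $Z\le2m/q$.

Give the input $x_{I_l}$ the weight $\rho_l=1/(Z\ell_{I_l})$, and let $F=\sqrt{Z/(8qk)}\,G$. By (13) and $k\lambda=m$,

$$\|F\|_1^2\le\frac Z{8qk}\cdot\frac{q^2}\lambda\le\frac14,\qquad\sum_l\rho_l\|B_{x_{I_l}}F\|_1^2=\frac Q{8qk}\le\frac1k,$$

and

$$\sum_l\sqrt{\rho_l}\,\langle h_{I_l},F_l(x_{I_l})\rangle\ge\sqrt{\frac q{32k}}.$$

Lemma D.2 gives $q\le256\pi^2\kappa^2kM_k(\mathscr R)$. Finally, $\sqrt{\mathcal N}\le q+1$. ∎

### D.4 The remaining bounds for $\Gamma_b$

By Proposition 3.1 we may take $\kappa=2$.

**Upper bound in Theorem 4.1.** Let $a_j$ be the eigenvalues under the empirical marginal of $x_1,\dots,x_m$. Proposition 3.1 gives

$$\mathcal N\le\operatorname{Tr}H=\sum_j\frac{a_j}{a_j+1/k}\le Ck^{1/b}.$$

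Apply Lemma D.1 with $k=\lfloor n^{b/(b+1)}\rfloor$. ∎

**Lower bound in Theorem 4.2(2).** Given a large $k$, set $n=\lfloor(\delta^2k/4)^{(b+1)/b}\rfloor$. Then $8k\le n+1$. Ridge regression is a least-squares rule, so by App. B its worst-case expected excess risk at sample size $n$ is at least $\frac12\delta^2n^{-b/(b+1)}\ge2/k$. Theorem 4.3 now implies

$$\big(1+1024\pi^2\,k\,M_k(\mathscr R)\big)^2\ge\frac{n+1}{4k}\ge c\,k^{1/b}.$$

Hence $M_k(\mathscr R)\ge c'\,k^{-(2b-1)/(2b)}$ for all large $k$. ∎
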